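# The Price of the Horizon in Block MDPs: A Trichotomy for Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every class of decoders and up to logarithmic factors, how the sample complexity of reinforcement learning in Block MDPs grows with the horizon $H$. In a stationary tabular MDP with total reward at most one, the number of episodes needed does not grow with $H$. When the state has to be decoded, exactly three behaviors occur among learnable classes. The number of episodes is bounded if the class is finite. It is unbounded but polylogarithmic if the class is infinite and has finite *isolation number*, a version of the star number from active learning. It is $\tilde\Theta(H)$ for all other classes, including linear decoders. When the dynamics vary with the step, the rate is $\tilde\Theta(H)$ for finite isolation number and $\tilde\Theta(H^2)$ otherwise. One model-free algorithm attains all of these rates up to logarithms. For stationary problems with large finite classes, it is also minimax optimal in the horizon, the numbers of states and actions, the class size and the accuracy.

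## 1 Introduction

The aim of representation learning in reinforcement learning (RL) is to make a problem with rich observations about as easy as the small problem hidden inside it. Block MDPs give this aim a precise form. Each observation is emitted by one of a few latent states, and the learner has a class of decoders that contains the true one. Zhang et al. (2022) showed that such problems can be solved without modeling the observations and without assuming that every latent state is easy to reach. Their bound grows as $H^9$, and their main experiment measures how the number of episodes grows with $H$. The smallest exponent we know of in any such guarantee is two (Xie et al., 2023).

The hidden tabular problem is much better behaved. Jiang and Agarwal (2018) asked whether a long horizon makes RL harder once the total reward is normalized to one, and conjectured a polynomial lower bound. For stationary tabular MDPs the conjecture is false (Wang et al., 2020), and the horizon need not appear at all (Li et al., 2021). It is also false for linear MDPs (Zhang et al., 2024). It is natural to ask whether the horizon remains free when the representation must be learned.

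In this work we answer that question for every decoder class. The polynomial lower bound holds as soon as the class can single out any one of many observations from the rest, as linear classifiers and neural networks can. This is the only source of polynomial dependence. Table 1 summarizes the results.

| Decoder class | Example | Stationary dynamics | Step-dependent dynamics |
|---|---|---|---|
| Finite | a known decoder | $\Theta(1)$ | $\tilde\Theta(H)$ |
| Infinite, $\mathfrak s<\infty$ | thresholds on one coordinate | $\Omega(\log H)$ and $\operatorname{polylog}H$ | $\tilde\Theta(H)$ |
| $\mathfrak s=\infty$, finite VC dimension | linear decoders | $\tilde\Theta(H)$ | $\tilde\Theta(H^2)$ |
| Infinite VC dimension | all maps on finite subsets of $\mathbb N$ | not learnable | not learnable |

**Table 1.** Episodes needed to find an $\epsilon$-optimal policy as $H$ grows with everything else fixed. Here $\mathfrak s$ is the isolation number (Definition 2). The first and last rows follow from known results.

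**Contributions.** Let $Z$ and $A$ be the numbers of latent states and actions, and let $\Psi$ be the decoder class.

1. We show that the horizon enters the stationary problem through $\min(\mathfrak s,H)$. The upper bound is a $\sqrt K$ regret bound over $K$ episodes for a model-free algorithm. The lower bound holds for each class separately.
2. We show that the minimax sample complexity of stationary Block MDPs with large finite classes is $\tilde\Theta(HZA\ln|\Psi|/\epsilon^2)$.
3. We show that the extra factor comes from the irreversibility of exploration. If the learner may try one action per step and then undo it, the factor disappears for every learnable class.

These results are statistical. Unlike the algorithm of Zhang et al. (2022), ours is not shown to be oracle-efficient.

### 1.1 Related Work

**Horizon-free RL.** Bounds with at most logarithmic dependence on $H$ are known for tabular MDPs (Wang et al., 2020; Zhang et al., 2021; Li et al., 2021) and linear MDPs (Zhang et al., 2024). The closest result is that of Wang et al. (2025), who combine maximum likelihood with Hellinger distances for model classes of bounded eluder dimension. Their method needs a model of the observations. Also, every infinite class of classifiers has infinite combinatorial eluder dimension (Hanneke, 2024), so that parameter cannot separate the middle rows of Table 1.

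**Block and low-rank MDPs.** Polynomial guarantees go back to Jiang et al. (2017). Oracle-efficient methods were developed by Du et al. (2019), Misra et al. (2020), Modi et al. (2024), Zhang et al. (2022) and Mhammedi et al. (2023), and Rohatgi and Foster (2025) study which oracles are necessary. A recent preprint (arXiv:2612.28975) gives near-optimal rates for low-rank MDPs using maximum likelihood over a model class. Our bound for $\mathfrak s\ge H$ adapts the coverability argument of Xie et al. (2023), which already gives the exponent two for step-dependent dynamics. The horizon-free bound and the class-by-class lower bounds are, to our knowledge, new.

**Disagreement-based complexity.** The star number governs the label complexity of active learning (Hanneke and Yang, 2015). Foster et al. (2021) use it and the disagreement coefficient to study gap-dependent rates, including in Block MDPs. We assume no gap. Our Ramsey argument follows Li et al. (2022).

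## 2 Preliminaries

Let $\mathcal X$ be the observation space, $\mathcal Z$ the latent space with $|\mathcal Z|=Z$, and $\mathcal A$ the action space with $|\mathcal A|=A\ge2$. Fix a number of layers $L\in\{1,H\}$. Step $h$ belongs to layer $\ell(h)=\min(h,L)$, and the layer after $\ell$ is $\ell^+=\min(\ell+1,L)$. The case $L=1$ is the *stationary* setting. The case $L=H$ is the step-dependent setting of Zhang et al. (2022).

**Definition 1 (Block MDP).** Each layer $\ell$ has a decoder $\psi^\star_\ell:\mathcal X\to\mathcal Z$, emissions $q_\ell(\cdot\mid z)$ supported on $\{\psi^\star_\ell=z\}$, and a kernel $T^\star_\ell(\cdot\mid z,a)$ on $[0,1]\times(\mathcal Z\cup\{\bot\})$. An episode starts from a random state $z_1$. At step $h$ the learner sees $x_h\sim q_{\ell(h)}(\cdot\mid z_h)$, plays $a_h$ and receives $r_h$, where $(r_h,z_{h+1})\sim T^\star_{\ell(h)}(\cdot\mid z_h,a_h)$. The episode ends when $\bot$ is reached or when $x_{H+1}$ has been shown. Under every policy, $\sum_hr_h\le1$ almost surely.

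The symbol $\bot$ is a visible absorbing state, and we put $\psi(\bot)=\bot$ for every decoder. We write $V^\pi$ for the value of a policy and $V^\star$ for the optimal value.

**Function approximation.** The learner knows a class $\Psi$ of measurable decoders that contains every $\psi^\star_\ell$. We take $\Psi$ countable to avoid questions of measurability. A *cell* is a set $\psi^{-1}(z)$ with $\psi\in\Psi$ and $z\in\mathcal Z$. Let $v$ be the VC dimension of the family of cells, and put
$$d=\min(\ln|\Psi|,\ Zv).$$
Let $\Gamma(n)$ be the largest number of labelings that $\Psi$ induces on $n$ points. Sauer's lemma gives $\ln\Gamma(n)\le d\ln(n+1)$ for $n\ge2$.

**Definition 2 (Isolation number).** The isolation number $\mathfrak s$ of $\Psi$ is the supremum of those $n$ for which there are $x^1,\dots,x^n\in\mathcal X$ and $\psi^1,\dots,\psi^n\in\Psi$ with
$$\psi^i(x^i)\ne\psi^i(x^j)\qquad\text{for all }j\neq i.$$

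Always $v\le\mathfrak s$. Thresholds on a single coordinate of $\mathbb R^D$ have $\mathfrak s\le 2D$. Linear classifiers in the plane have $\mathfrak s=\infty$, as points on a circle show.

**Sample complexity.** Let $K^\star_L(\Psi,H,\epsilon)$ be the least number of episodes after which some algorithm returns a policy $\hat\pi$ with $\mathbb E[V^\star-V^{\hat\pi}]\le\epsilon$, in every Block MDP with decoders in $\Psi$. The policy may be randomized and may depend on the history.

**Notation.** For nonnegative vectors, $\mathsf h^2(p,p')=\frac12\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$, which is at most $\frac12\|p-p'\|_1$. The symbols $c$ and $C$ denote absolute constants. The notation $\tilde O$ hides powers of logarithms of $K,H,Z,A$ and $1/\epsilon$.

## 3 Our Algorithm

We first make two normalizations.

- We prepend a start state with a fixed observation that every decoder recognizes. This increases $Z$, $H$, $L$ and $\mathfrak s$ by at most one.
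- We round the rewards. Given $r$, let $u$ be the smallest element of $\{1,\frac12,\dots,2^{-\lceil\log_2H\rceil}\}$ with $u\ge r$. Replace $r$ by $u/3$ with probability $r/u$, and by $0$ otherwise. This divides all values by three. Since $u\le2r+1/H$, the total reward is still at most one.

The pairs $(r,z')$ now range over a set $\mathcal O$ of size $\tilde O(Z)$.

**Algorithm overview.** A *hypothesis* $f=(\psi_\ell,T_\ell)_{\ell\le L}$ consists of decoders in $\Psi$ and kernels $T_\ell:\mathcal Z\times\mathcal A\to\Delta(\mathcal O)$. The kernels must define a tabular MDP whose total reward is at most one under every policy. Let $V(f)$ be the optimal value of this MDP, and let $\bar\pi$ be a deterministic optimal policy for it. The policy $\pi_f$ plays $\bar\pi_h(\psi_{\ell(h)}(x_h))$ at step $h$. The true hypothesis $f^\star$ has $V(f^\star)=V^\star$.

> **Algorithm 1 (Value-biased decoder learning).**
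>
> **Input:** class $\Psi$, number of episodes $K$, weight $\eta$.
>
> Start with empty buffers $\mathcal D_1,\dots,\mathcal D_L$. For $k=1,\dots,K$:
> 1. Choose $f_k$ to maximize $V(f)-\eta\max_\ell\mathcal L_\ell(f)$ to within $1/K$, where $\mathcal L_\ell$ is defined in (1).
> 2. Run $\pi_{f_k}$ for one episode, and add each $(x_h,a_h,r_h,x_{h+1})$ to $\mathcal D_{\ell(h)}$.
>
> **Return** $\pi_{f_k}$ for a uniformly random $k$.

**Representation learning.** A hypothesis should predict its own next label as well as any other decoder can. With $\alpha=1/(2KH|\mathcal O|)$, we measure the shortfall by
$$\mathcal L_\ell(f)=\sup_{\psi'\in\Psi,\ T'}\ \sum_{(x,a,r,x')\in\mathcal D_\ell}\ln\frac{T'(r,\psi_{\ell^+}(x')\mid\psi'(x),a)+\alpha}{T_\ell(r,\psi_{\ell^+}(x')\mid\psi_\ell(x),a)+\alpha},\tag{1}$$
where $T'$ ranges over all kernels. This is a logarithmic-loss version of the comparison between two features used by Modi et al. (2024) and Zhang et al. (2022). It involves no model of the emissions. The bias toward high value goes back to Kumar and Becker (1982), and we use it in the form of Liu et al. (2023). Amortila et al. (2024) also combine self-prediction with optimism.

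**Extensions and computation.** Each episode requires one max-min problem over decoders and small tables. We do not reduce this problem to supervised learning.

We also consider a learner that can *probe*. A probe draws an independent outcome $(r,x')$ of a chosen action at the current observation, after which the episode resumes from that observation. The probing variant of Algorithm 1 makes one probe per step with a uniformly random action, and stores only the probes.

## 4 Analysis

**Theorem 1 (Upper bound).** With the weight $\eta$ given in Appendix A, Algorithm 1 satisfies
$$\mathbb E\sum_{k=1}^K\big(V^\star-V^{\pi_{f_k}}\big)\le\tilde O\Big(\sqrt{L\min(\mathfrak s,H)\,ZA\,(d+Z^2A)\,K}\Big).$$
Consequently,
$$K^\star_L(\Psi,H,\epsilon)\le\tilde O\Big(\frac{L\min(\mathfrak s,H)\,ZA\,(d+Z^2A)}{\epsilon^2}\Big).$$

The factor $L\min(\mathfrak s,H)$ is necessary for every class.

**Theorem 2 (Lower bounds for every class).** Let $\epsilon<10^{-3}$ and $H\ge8$.

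(a) If $L=H$, or if $L=1$ and $\mathfrak s\ge4$, then $K^\star_L(\Psi,H,\epsilon)\ge cL\min(\mathfrak s,H)/\epsilon^2$.

(b) If $\Psi$ is infinite and $H\ge C$, then $K^\star_1(\Psi,H,\epsilon)\ge c\ln H$.

These two theorems give our main result.

**Theorem 3 (Trichotomy).** Fix $\Psi$, $A$ and $\epsilon<10^{-3}$. If $v=\infty$, no finite number of episodes suffices. If $v<\infty$, exactly one of the following holds as $H\to\infty$.

1. The class is finite, and $K^\star_1=O(1)$.
2. The class is infinite with $\mathfrak s<\infty$, and $\Omega(\log H)\le K^\star_1\le(\log H)^{O(1)}$.
3. The class has $\mathfrak s=\infty$, and $K^\star_1=\tilde\Theta(H)$.

Moreover, $K^\star_H=\tilde\Theta(H)$ in the first two cases and $K^\star_H=\tilde\Theta(H^2)$ in the third.

The next theorem shows that, for large finite classes, the horizon multiplies all the other parameters.

**Theorem 4 (Minimax rate).** Let $Z\ge24$, $H\ge\max(20,2\log_2Z)$, $N\ge C(ZAH)^5$ and $\epsilon<10^{-3}$. There is a class $\Psi$ of $N$ decoders with
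$$K^\star_1(\Psi,H,\epsilon)\ge c\,\frac{HZA\ln N}{\epsilon^2}.$$
This matches Theorem 1 up to logarithmic factors when $\ln N\ge Z^2A$.

Finally, the isolation number plays no role if actions can be undone.

**Theorem 5 (Probing).** With a suitable $\eta$, the probing variant has expected regret $\tilde O\big(\sqrt{LZA(d+Z^2A)K}\big)$. It is therefore horizon-free, up to logarithms, in stationary problems for every class with $v<\infty$.

### 4.1 The Guarantee of the Representation Learning Objective

Let $P^\psi_\ell(\cdot\mid z,a)$ be the true law of $(r,\psi(x'))$ after action $a$ at state $z$ in layer $\ell$. The error of a hypothesis at an observation is
$$e_{f,\ell}(x,a)=\mathsf h^2\Big(T_\ell(\cdot\mid\psi_\ell(x),a),\ P_\ell^{\psi_{\ell^+}}(\cdot\mid\psi^\star_\ell(x),a)\Big)\in[0,1].$$
For a step $i$, let $\mathcal G_i$ contain everything that happens before $x_i$ is emitted, including the latent state $z_i$. For each fixed $f$, define
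$$\mathcal E_\ell(f)=\sum_{i\in\mathcal D_\ell}\mathbb E\big[e_{f,\ell}(x_i,a_i)\mid\mathcal G_i\big].$$
This quantity follows the latent states that were actually visited, but averages over their emissions.

**Lemma 1.** There is a number $\beta=\tilde O(d+Z^2A)$ with $\beta\ge1$ such that, with probability at least $1-1/K$, at the start of every episode and for all $\ell$ and $f$,
$$\mathcal L_\ell(f^\star)\le\beta\qquad\text{and}\qquad\mathcal E_\ell(f)\le3\mathcal L_\ell(f)+\beta.$$
The same holds for the probing variant.

### 4.2 Proof Sketch

The amount by which $f$ overestimates the value of its own policy is at most a constant times the square root of its total error along an episode. This step loses no factor of $H$ (Lemma 2). It remains to bound the error in the new episode by the error $\mathcal E_\ell(f)$ on past episodes.

The difficulty is that a policy may try an action only on a small cell of observations, so many visits to a latent state can reveal little about that action. However, both the policy and the error of $f$ are constant on the cells of its own decoder, once the latent state is fixed. Moreover, any finite union of cells of probability less than $p$ has probability at most $\mathfrak sp$. Small cells must therefore overlap, and data collected for one hypothesis tests many others.

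Lemma 3 turns this into a potential argument. It is essential there to average over the emissions. An argument based on the realized observations would pay the eluder dimension, which is infinite even for thresholds.

## 5 Hard Environments

The lower bounds use three environments. In each of them the learner may be told the distribution of the observations, so a generative model of the observations does not help.

**The stopping problem.** Let $M=\min(\mathfrak s,H)$, and take points $x^1,\dots,x^M$ as in Definition 2. At every step the observation is uniform on these points, independently of the past. The action *stop* ends the episode with a Bernoulli reward, and all other actions *wait*. The mean reward is $\frac12$, except at a *needle* $x^i$, where it is $\frac12+\gamma$.

This is a Block MDP with decoder $\psi^i$. A policy that knows the needle can wait for it. A learner can test only one point per episode, although it may see $H$ of them.

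**The survival problem.** Observations are independent and uniform on $x^1,\dots,x^n$. For an unknown $i$, the correct action at $x^j$ is $\mathbf 1[j\ge i]$. A wrong action ends the episode with reward $0$. A correct action ends it with reward $1$ with probability $4/H$, and otherwise the episode continues. By Lemma 6, every infinite class with $\mathfrak s<\infty$ realizes this problem for every $n$.

**Stopping in a tree.** The learner first walks to one of the $G$ leaves of a binary tree, whose internal nodes have their own observations. At leaf $g$, each step shows $(g,\omega)$, where $\omega\in\{0,1\}^N$ has fresh independent Bernoulli$(1/H)$ coordinates. Decoder $i$ recognizes the internal nodes and maps $(g,\omega)$ to $(g,\omega_i)$.

At a leaf, one action waits and the other $A-1$ actions stop with a Bernoulli reward. In instance $(g,a,i)$, stopping with action $a$ at $(g,\omega)$ has mean $\frac12+\gamma(\omega_i-1/H)$. Every other stop has mean $\frac12$.

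## 6 Conclusion

Learning a representation changes the role of the horizon. Relative to the tabular problem it multiplies the horizon dependence by $\min(\mathfrak s,H)$, up to logarithms, and for linear or neural decoders this is a full factor of $H$. We leave open the exact power of the logarithm in the middle case of Theorem 3, the corresponding classification for real-valued features in low-rank MDPs, and whether an oracle-efficient algorithm attains these rates.

## Appendix A: Sample Complexity Analysis

Fix a hypothesis $f$ and run $\pi_f$ for one episode. Write $e_h=e_{f,\ell(h)}(x_h,a_h)$, with $e_h=0$ after termination, and define
$$U=\sum_{h=1}^H\mathbb E[e_h\mid\mathcal G_h],\qquad W=\sum_{h=1}^H\mathbb E[\sqrt{e_h}\mid\mathcal G_h].$$
The first bound in the next lemma is a stopped form of the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024).

**Lemma 2 (Simulation).** The gap $\Delta=V(f)-V^{\pi_f}$ satisfies
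$$\Delta\le5\sqrt{\mathbb E\min(1,U)}\qquad\text{and}\qquad\Delta\le\sqrt2\,\mathbb EW.$$

*Proof.* We omit layer indices. Let $o_h=(r_h,\psi(x_{h+1}))$, and let $\mathcal F_h$ be the history through $x_h$. Put
$$\lambda_h=\frac{T(o_h\mid\psi(x_h),a_h)}{P^\psi(o_h\mid z_h,a_h)},\qquad\Lambda_h=\prod_{j<h}\lambda_j,\qquad\Lambda=\Lambda_{H+1},$$
with $\lambda_h=1$ after termination. For any $g\ge0$,
$$\mathbb E[\lambda_hg(o_h)\mid\mathcal F_h]\le\sum_oT(o\mid\psi(x_h),a_h)g(o).$$
In particular, $\Lambda_h$ is a supermartingale.

The pair $(\psi(x_h),a_h)$ is determined by $o_{h-1}$. Backward induction therefore shows that, for $g\ge0$, the expectation $\mathbb E[\Lambda g(o_1,\dots,o_H)]$ is at most the expectation of $g$ in the tabular MDP of $f$. Taking $g=(1-\sum_hr_h)_+$ gives $\mathbb E[\Lambda g]\le1-V(f)$. Since $\mathbb Eg=1-V^{\pi_f}$, we obtain
$$\Delta\le\mathbb E(1-\Lambda)_+.$$

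For the second bound, use $(1-\Lambda)_+\le\sum_h(1-\lambda_h)_+$. The conditional mean of $(1-\lambda_h)_+$ given $\mathcal F_h$ is the total variation distance between the two laws of $o_h$, which is at most $\sqrt{2e_h}$.

For the first bound, let $u=\mathbb E\min(1,U)$ and $Y_h=\sqrt{\Lambda_h}$. Then $\mathbb E[Y_{h+1}\mid\mathcal F_h]=Y_h(1-e_h)$. Let $U_h$ be the sum of the first $h$ terms of $U$, which is $\mathcal G_h$-measurable. Let $\tau$ be the first $h\le H$ with $Y_h>2$ or $U_h>1$, and let $\tau=H+1$ if there is none. Then $\mathbb EY_\tau^2\le1$, and
$$1-\mathbb EY_\tau=\mathbb E\sum_{h<\tau}Y_he_h\le2\,\mathbb E\sum_h\mathbf 1[U_h\le1]\,\mathbb E[e_h\mid\mathcal G_h]\le2u.$$
Hence $\mathbb E(Y_\tau-1)^2\le4u$.

On the event $U\le1$, either $Y_\tau^2=\Lambda$ or $Y_\tau>2$. In both cases $(1-\Lambda)_+\le2|Y_\tau-1|$. The event $U>1$ has probability at most $u$. Therefore $\Delta\le u+4\sqrt u\le5\sqrt u$. ∎

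Now consider the whole run. Write $U^{(k)}$, $W^{(k)}$ and $\Delta_k$ for these quantities in episode $k$. Let
$$B_k=1+\max_\ell\mathcal E_\ell(f_k),\qquad\iota=1+\ln(KH),$$
where $\mathcal E_\ell$ is computed at the start of episode $k$.

For a triple $(\ell,z,a)$, write $q=q_\ell(\cdot\mid z)$ and $e_k(x)=e_{f_k,\ell}(x,a)$. Let $n_k(x)$ be the number of steps of episode $k$ in layer $\ell$ at which the latent state is $z$ and $\pi_{f_k}$ would play $a$ on observation $x$. Put $N_k=\sum_{j<k}n_j$. With the triple suppressed in this notation,
$$U^{(k)}=\sum_{\ell,z,a}\int n_ke_k\,dq,\qquad W^{(k)}=\sum_{\ell,z,a}\int n_k\sqrt{e_k}\,dq,\qquad\mathcal E_\ell(f_k)=\sum_{z,a}\int N_ke_k\,dq.\tag{2}$$
The $n_k(x)$ are nonnegative integers with sum at most $KH$. With the convention $0/0=0$, it follows that
$$\sum_k\frac{n_k(x)}{N_{k+1}(x)}\le\iota\qquad\text{for every }x.\tag{3}$$

**Lemma 3 (Potential bound from isolation).** On every run,
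$$\sum_{k=1}^K\frac{\min(1,U^{(k)})}{B_k}\le2LZA\,\mathfrak s\,\iota^2.$$

*Proof.* Fix $(\ell,z,a)$. Let $D$ be a cell of the layer-$\ell$ decoder of $f_k$, and let $p=q(D)>0$. On $D$, the functions $n_k$ and $e_k$ are $q$-almost surely equal to constants $n$ and $e$. The cell contributes $pne$ to $U^{(k)}$.

Call $D$ *small* if $p<1/(KH)$. For each of the $Z$ labels, the counts $n$ sum to at most $H$ over all triples. Small cells therefore contribute at most $Z/K$ to each $U^{(k)}$, and at most $Z$ in total.

For any other cell, let $\bar N=\frac1p\int_DN_k\,dq$. By (2), $p\bar Ne\le B_k-1$. Therefore
$$(\bar N+n)\min(1,pne)\le n(p\bar Ne+1)\le nB_k.$$
Jensen's inequality now gives
$$\frac{\min(1,pne)}{B_k}\le\frac n{\bar N+n}\le\frac1p\int_D\frac{n_k}{N_{k+1}}\,dq.$$

Let $w(x)$ be the largest value of $1/q(D)$ over the cells $D\ni x$ that occur in the run and are not small, with $w(x)=0$ if there are none. Sum the last inequality over cells and episodes. The cells of one decoder are disjoint, so (3) bounds the sum by $\iota\int w\,dq$.

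The set $\{w>t\}$ is a finite union of cells of probability less than $1/t$. By Lemma 5 it has probability at most $\mathfrak s/t$. Since $w\le KH$,
$$\int w\,dq\le1+\int_1^{KH}\frac{\mathfrak s}t\,dt\le\mathfrak s\iota.$$
Finally, sum over the $LZA$ triples and use the subadditivity of $\min(1,\cdot)$. The total is at most $Z+LZA\mathfrak s\iota^2$. ∎

**Lemma 4 (Potential bound for any class).** We can write $W^{(k)}=W_k'+W_k''$ with nonnegative terms such that, on every run,
$$\sum_kW_k'\le2HZA,\qquad\sum_k\frac{(W_k'')^2}{B_k}\le2LHZA\,\iota.$$

*Proof.* Each layer has $H_0=H/L$ steps, so $n_k\le H_0$. Let $W_k'$ be the part of the integrals for $W^{(k)}$ in (2) where $N_k<H_0$. For each triple and each $x$ we have $\sum_kn_k\mathbf 1[N_k<H_0]\le2H_0$. This gives the first claim.

Where $N_k\ge H_0$, we have $n_k^2/N_k\le2H_0n_k/N_{k+1}$. By Cauchy–Schwarz and (2),
$$(W_k'')^2\le\Big(\sum_{\ell,z,a}\int\frac{2H_0n_k}{N_{k+1}}\,dq\Big)\cdot LB_k.$$
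The second claim follows from (3). ∎

**Proof of Theorem 1.** Let $\kappa=LZA\min(\mathfrak s,H)$, and set
$$\eta=\iota\sqrt{\kappa/(\beta K)}.$$
On the event of Lemma 1, comparing the objective at $f_k$ and at $f^\star$ gives
$$V^\star-V(f_k)\le\eta\beta-\eta\max_\ell\mathcal L_\ell(f_k)+\frac1K\le2\eta\beta-\frac{\eta B_k}3+\frac1K.$$
The failure event contributes at most one to the expected regret. The expected regret is therefore at most
$$2+2\eta\beta K+\mathbb E\sum_k\Big(\Delta_k-\frac{\eta B_k}3\Big)_+.\tag{4}$$

Let $\mathbb E_k$ denote expectation given the history before episode $k$, which determines $B_k$. Lemma 2 and the inequality $b\sqrt u-y\le b^2u/(4y)$ give both
$$\Delta_k-\frac{\eta B_k}3\le\frac{19}\eta\,\mathbb E_k\frac{\min(1,U^{(k)})}{B_k}\qquad\text{and}\qquad\Delta_k-\frac{\eta B_k}3\le\mathbb E_k\Big[\sqrt2\,W_k'+\frac{3(W_k'')^2}{2\eta B_k}\Big].$$
If $\mathfrak s\le H$, use the first inequality and Lemma 3. Otherwise use the second and Lemma 4. In either case the last term of (4) is at most $3\kappa+38\kappa\iota^2/\eta$.

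The expected regret is thus at most $2+3\kappa+40\iota\sqrt{\kappa\beta K}$. It is also at most $K$. Using the first bound when $K\ge\kappa$ and the second otherwise, we obtain $45\iota\sqrt{\kappa\beta K}$. The expected suboptimality of the returned policy is the expected regret divided by $K$, which gives the sample complexity. ∎

**Proof of Theorem 5.** Fix $(\ell,z)$. Let $m_k$ be the number of visits to it in episode $k$, let $M_k=\sum_{j<k}m_j$, and let
$$\bar e_k=\sum_a\int e_{f_k,\ell}(x,a)\,q_\ell(dx\mid z).$$
This pair contributes at most $m_k\bar e_k$ to $U^{(k)}$. The probes use uniform actions, so $M_k\bar e_k\le A(B_k-1)$. Hence
$$(M_k+m_k)\min(1,m_k\bar e_k)\le m_kAB_k.$$
Summing as in (3) gives $\sum_k\min(1,U^{(k)})/B_k\le LZA\iota$. Use this in place of Lemma 3 in the preceding proof, with $\kappa=LZA$. ∎

**Proof of Theorem 3.** Suppose first that $v=\infty$. Draw the first observation uniformly from a shattered set much larger than $K$. Reward the action that equals a uniformly random binary labeling of this set, and then terminate. On unseen points any learner is right with probability at most $\frac12$, while $V^\star=1$. So no finite $K$ suffices.

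For finite classes we use the following theorem of Li et al. (2021). In a stationary tabular MDP with $S$ states, $A$ actions and nonnegative rewards summing to at most one, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from $(SA)^{O(S)}\ln(1/\delta)/\epsilon^5$ episodes. Rewards that are correlated with the next state are covered by recording the last transition in the state and paying its reward one step later. This gives $S=O(Z^2A)$.

Run their algorithm once for each decoder, stopping each run at its episode budget. The run with the true decoder returns a near-optimal policy. Select among the outputs by Monte Carlo evaluation. None of these sample sizes depends on $H$.

All remaining claims follow from Theorems 1 and 2. ∎

## Appendix B: Representation Learning Analysis

This appendix proves Lemma 1. We combine the usual analysis of maximum likelihood with a ghost-sample cover of $\Psi$. Put
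$$n=2KH,\qquad\Gamma=\Gamma(2LZn),\qquad\lambda=\ln(2/\alpha),\qquad m=\lceil\log_2(6K\Gamma^2)\rceil,$$
$$t=\ln\Big(6KL\,\Gamma^2(1+\alpha^{-2})^{|\mathcal O|ZA}\Big),\qquad\beta=40(m\lambda+t).$$
Then $\beta=\tilde O(d+Z^2A)$ and $|\mathcal O|\alpha=1/n$.

**A finite cover of the decoders.** We may generate the emissions by reading, for each $(\ell,z)$, successive entries of a tape of $n$ independent draws from $q_\ell(\cdot\mid z)$. Draw an independent ghost copy of every tape. Choose one representative for each labeling of the ghost tapes by $\Psi$, and let $\tilde\psi$ denote the representative of $\psi$. There are at most $\Gamma$ representatives.

We claim that, with probability at least $1-1/(2K)$, every $\psi\in\Psi$ satisfies:

- (i) $\psi$ and $\tilde\psi$ differ on at most $m$ entries of the real tapes;
- (ii) $q_\ell(\psi\ne\tilde\psi\mid z)\le(m+1)/n$ for all $\ell$ and $z$.

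Let $F$ be the event that some two decoders agree on all ghost entries and differ on more than $m$ real entries. Condition on the unordered pairs formed by corresponding real and ghost entries. There are at most $\Gamma^2$ patterns of disagreement. Each one causes $F$ with probability at most $2^{-m}$ over the orientations of the pairs. So $\Pr(F)\le1/(6K)$, which handles (i).

If (ii) fails for given ghost tapes, then $F$ has conditional probability at least $\frac12$, because a binomial variable with mean at least $m+1$ has median at least $m+1$. So (ii) fails with probability at most $1/(3K)$. This proves the claim.

**A finite cover of the kernels.** Given $T$, round each entry down to a multiple of $\alpha^2$ and add $\alpha$. Call the result $\hat T$. There are at most $(1+\alpha^{-2})^{|\mathcal O|ZA}$ such tables, and
$$\hat T\le T+\alpha\le(1+\alpha)\hat T,\qquad|\hat T-T|\le\alpha,\qquad\sum_o\hat T(o\mid y,a)\le1+\frac1n.$$

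From now on we condition on the ghost tapes. We apply Ville's maximal inequality three times, each time with a union bound over layers, pairs of representatives and tables. By the choice of $t$, each application fails with probability at most $1/(6K)$. The total failure probability is therefore at most $1/K$. Every buffer holds at most $n$ transitions.

**The true hypothesis.** Let $o_i=(r_i,\psi^\star_{\ell^+}(x_i'))$. For a representative $\tilde\psi'$ and a table $\hat T'$, the ratio
$$\frac{\hat T'(o_i\mid\tilde\psi'(x_i),a_i)}{T^\star_\ell(o_i\mid z_i,a_i)+\alpha}$$
has conditional mean at most $1+1/n$ given the history through $(x_i,a_i)$. By Ville's inequality, the sum of the logarithms of these ratios never exceeds $t+1$.

By (i), passing from the cover to an arbitrary pair $(\psi',T')$ adds at most $m\lambda+1$. Hence $\mathcal L_\ell(f^\star)\le\beta$.

**An arbitrary hypothesis.** Write $\psi=\psi_\ell$, $\psi_+=\psi_{\ell^+}$, $T=T_\ell$ and $P=P_\ell^{\tilde\psi_+}$. Let $\tilde o_i=(r_i,\tilde\psi_+(x_i'))$, and define
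$$\Sigma=\sum_{i\in\mathcal D_\ell}\ln\frac{P(\tilde o_i\mid z_i,a_i)}{\hat T(\tilde o_i\mid\tilde\psi(x_i),a_i)},\qquad\delta_i=\mathsf h^2\big(\hat T(\cdot\mid\tilde\psi(x_i),a_i),\,P(\cdot\mid z_i,a_i)\big).$$

Take $(\psi^\star_\ell,P)$ as the competitor in (1). By (i), replacing $\psi$ and $\psi_+$ by their representatives changes at most $2m$ terms, each by at most $2\lambda$. Rounding $T$ costs at most one in total. Therefore
$$\Sigma\le\mathcal L_\ell(f)+4m\lambda+1.$$

Given the history through $(x_i,a_i)$, the mean of $\sqrt{\hat T(\tilde o_i)/P(\tilde o_i)}$ is
$$\sum_o\sqrt{\hat T(o)P(o)}\le1+\frac1{2n}-\delta_i\le\exp\Big(\frac1{2n}-\delta_i\Big).$$
Ville's inequality gives $\sum_i\delta_i\le\frac12\Sigma+t+\frac12$.

Next let $\bar\delta_i=\mathbb E[\delta_i\mid\mathcal G_i]$. Since $\delta_i\in[0,2]$, we have $\mathbb E[e^{-\delta_i/2}\mid\mathcal G_i]\le e^{-\bar\delta_i/4}$. The third application of Ville's inequality gives
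$$\sum_i\bar\delta_i\le2\sum_i\delta_i+4t\le\Sigma+6t+1.$$

It remains to return from the cover to $f$. By (ii), the laws $P$ and $P_\ell^{\psi_+}$ are within $(m+1)/n$ in total variation. The triangle inequality for $\mathsf h$ gives
$$e_{f,\ell}(x_i,a_i)\le3\Big(\mathbf 1[\psi(x_i)\ne\tilde\psi(x_i)]+\frac1n\Big)+3\delta_i+\frac{3(m+1)}n.$$
Average over $(x_i,a_i)$ given $\mathcal G_i$, use (ii) again, and sum over $i$. This yields
$$\mathcal E_\ell(f)\le3\sum_i\bar\delta_i+6m+9\le3\mathcal L_\ell(f)+\beta.\qquad∎$$

## Appendix C: Lower Bounds

In each proof we bound the expected suboptimality after $K$ episodes under a prior on instances. A learner can ignore episodes, so a lower bound for $K$ also holds for any smaller number.

### C.1 Proof of Theorem 2(a)

We use the stopping problem. Its possible needles, called *sites*, are arranged in $G$ groups of size $R$.

- If $L=1$, there is one group, and its sites are the $M$ points. Thus $G=1$ and $R=M$.
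- If $L=H$, take $M$ disjoint blocks of $\lfloor H/M\rfloor$ steps. Each block is a group, and its sites are the pairs $(h,x^j)$ with $h$ in the block. Thus $G=M$ and $R\ge H/2$.

In both cases $R\ge4$ and $GR\ge LM/2$. Independently for each group, place no needle with probability $\frac12$, and otherwise place one at a uniformly random site. Each layer has at most one needle, so every instance has decoders in $\Psi$.

A policy that knows the instance can stop at the first needle, or at step $H$ if it sees none. Averaged over the prior, it meets a needle with probability at least $\frac12(1-e^{-1})$ if $L=1$, and at least $1-(1-\frac1{2M})^M\ge1-e^{-1/2}$ if $L=H$. Hence
$$\mathbb EV^\star\ge\tfrac12+0.316\gamma.$$

Let $p_\sigma$ be the probability that the returned policy stops at site $\sigma$. This depends on the policy but not on the instance. We have $\sum_\sigma p_\sigma\le1$ and $p_\sigma\le1/G$. The value of the policy is at most $\frac12+\gamma\sum_{\sigma\text{ needle}}p_\sigma$.

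Let $N_\sigma$ be the number of training episodes that stop at $\sigma$. Let $\mathbb E_\sigma$ condition on $\sigma$ being a needle, and let $\mathbb E_{\sigma,0}$ condition on its group having none. For $\gamma\le\frac14$, the KL divergence from the second law of the transcript to the first is at most $4\gamma^2\mathbb E_{\sigma,0}N_\sigma$. Also $\mathbb E_{\sigma,0}\le2\mathbb E$ on nonnegative variables. Pinsker's inequality therefore gives
$$\mathbb E_\sigma p_\sigma\le2\,\mathbb Ep_\sigma+\frac{2\gamma}G\sqrt{\mathbb EN_\sigma}.$$

Each site is a needle with probability $1/(2R)$. Summing over the $GR$ sites and using Cauchy–Schwarz,
$$\mathbb E\sum_{\sigma\text{ needle}}p_\sigma\le\frac1R+\gamma\sqrt{\frac K{GR}}.$$
For $K\ge GR$, choose $\gamma=\frac1{25}\sqrt{GR/K}$. The expected suboptimality is then at least $(0.316-0.25-0.04)\gamma\ge10^{-3}\sqrt{GR/K}$. Therefore $K^\star_L\ge10^{-6}GR/\epsilon^2$. ∎

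### C.2 Proof of Theorem 2(b)

If $\mathfrak s=\infty$, the claim follows from part (a). Otherwise, use Lemma 6 to build the survival problem with $n=\lfloor H^{1/3}\rfloor$, and draw $i$ uniformly from $\{1,\dots,n\}$. Every instance has $V^\star\ge1-e^{-4}$.

We tell the learner the correct action after each step, which can only help. Its posterior on $i$ is then always uniform on an interval $I$. Call a step *uncertain* if the correct action at its observation is not determined by $I$.

Given that a step is uncertain, it splits $I$ into parts of sizes $j$ and $|I|-j$, with $j$ uniform on $\{1,\dots,|I|-1\}$. The learner then errs with probability at least
$$\frac{\mathbb E\min(j,|I|-j)}{|I|}=\frac{\lfloor|I|^2/4\rfloor}{|I|(|I|-1)}\ge\frac14.$$
Each episode contains at most one error, so the expected number of uncertain steps is at most $4K$. Each such step lowers $\log_2|I|$ by at most one in expectation. At the end of training, $\mathbb E\log_2(n/|I|)\le4K$. If $K\le\frac1{16}\log_2n$, Markov's inequality gives $|I|\ge\sqrt n$ with probability at least $\frac12$.

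Now evaluate the returned policy. Draw in advance its random bits, the sequence of observations, and the geometric time at which the reward would be paid. These determine its actions for as long as it survives. If all $n$ points appear by the payment time, it earns the reward for at most one value of $i$. The expected time to see all points is at most $n(1+\ln n)$, so payment comes earlier with probability at most $4n(1+\ln n)/H$.

The expected value of the policy is therefore at most
$$\frac12+n^{-1/2}+\frac{4n(1+\ln n)}H.$$
For $H\ge C$ this is less than $V^\star-0.4$. ∎

### C.3 Proof of Theorem 4

We use stopping in a tree, where $G$ is the largest power of two with $3G\le Z$. The construction has $3G-1$ latent states. Put $p=1/H$ and $J=G(A-1)$, so that $J\ge\max(8,ZA/12)$. For $K\ge JH\ln N$, set
$$n_0=\Big\lceil\frac{20K}J\Big\rceil,\qquad\gamma^2=\frac{H\ln N}{64n_0}.$$
Then $\gamma\le\frac14$ and $\gamma^2K\le ZAH\ln N\le N^{1/5}\ln N$. Draw the instance $(g,a,i)$ uniformly.

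At least $H/2$ steps remain after a leaf is reached. Waiting for $\omega_i=1$, and stopping at step $H$ in any case, shows that
$$V^\star\ge\tfrac12+\gamma(1-e^{-1/2}-p)\ge\tfrac12+0.34\gamma.$$
Let $\hat p_{g,a}$ be the probability that the returned policy stops at leaf $g$ with action $a$. Its value in instance $(g,a,i)$ is at most $\frac12+\gamma\hat p_{g,a}$.

Fix $(g,a)$, and call a stop *relevant* if it uses this pair. Let $\mathbb E_0$ refer to the instance in which every stop has mean $\frac12$. Let $\mathbb E_{g,a}$ refer to the uniform mixture over $i$. At a relevant stop with reward $r$, the likelihood ratio $\Lambda_i$ of instance $i$ is multiplied by
$$1+2\gamma(\omega_i-p)(2r-1).$$
Freeze $\Lambda_i$ once it exceeds $b=N^{1/8}$, and freeze all the ratios after $n_0$ relevant stops. The resulting processes are martingales under $\mathbb E_0$ and are bounded by $2b$. Put
$$\bar\Lambda=\frac1N\sum_i\Lambda_i,\qquad Q=\frac1N\sum_i\Lambda_i^2.$$
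In the next two steps, primed sums run over the indices that are not frozen. The vector $\omega$ at a stop is one of at most $H$ fresh draws, so we bound a square at the chosen draw by the sum of the squares over all draws.

**The average ratio stays near one.** The expected squared increment of $\bar\Lambda$ in one episode is at most
$$H\cdot\frac{4\gamma^2}{N^2}\cdot N(2b)^2p=16\gamma^2N^{-3/4}.$$
At the end of training, therefore, $\mathbb E_0|\bar\Lambda-1|\le4\gamma\sqrt K\,N^{-3/8}$.

**Large ratios carry little weight.** In a given episode, let $\xi$ be the maximum over the $H$ draws of
$$\Big|\frac1N\sum\nolimits_i'\Lambda_i^2\big((\omega_i-p)^2-p(1-p)\big)\Big|.$$
The variance of $(\omega_i-p)^2$ is at most $p$, so $\mathbb E_0\xi\le\sqrt{Hp(2b)^4/N}=4N^{-1/4}$.

At a relevant stop, the conditional expected increment of $Q$ is at most $4\gamma^2(pQ+\xi)$. Let $\nu\le n_0$ count the relevant stops so far, capped at $n_0$. Then $Q(1+4\gamma^2p)^{-\nu}$ has expected increment at most $16\gamma^2N^{-1/4}$ per episode. Since $(1+4\gamma^2p)^{n_0}\le N^{1/16}$, at the end of training
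$$\mathbb E_0\frac1N\sum_i\Lambda_i\mathbf 1[\Lambda_i>b]\le\frac{\mathbb E_0Q}b\le N^{-1/16}\big(1+16\gamma^2KN^{-1/4}\big).$$

**Conclusion.** If $C$ is large enough, the two bounds just obtained sum to at most $0.05$. Let $F_{g,a}$ be the event that there are fewer than $n_0$ relevant stops. On this event, the true likelihood ratio of the mixture is at least $\frac1N\sum_i\Lambda_i\mathbf 1[\Lambda_i\le b]$. Hence
$$\mathbb E_{g,a}[1-\hat p_{g,a}]\ge\mathbb E_0\big[(1-\hat p_{g,a})\mathbf 1_{F_{g,a}}\big]-0.05.$$

Average over the $J$ pairs. The probabilities $\hat p_{g,a}$ sum to at most one, and at most $K/n_0$ of the events $F_{g,a}$ fail on any run. Thus
$$\frac1J\sum_{g,a}\mathbb E_{g,a}\hat p_{g,a}\le\frac18+\frac1{20}+0.05<0.24.$$
The expected suboptimality is at least $0.1\gamma$. Since $n_0\le21K/J$, this is at least $\frac1{400}\sqrt{JH\ln N/K}$, and the theorem follows. ∎

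## Appendix D: Auxiliary Lemmas

The first lemma is the analogue for cells of the bound of Hanneke and Yang (2015) on the disagreement coefficient by the star number.

**Lemma 5.** Any finite union of cells is the union of at most $\mathfrak s$ of them.

*Proof.* Take a minimal subfamily $D_1,\dots,D_n$ with the same union, and write $D_i=(\psi^i)^{-1}(z^i)$. By minimality, each $D_i$ contains a point $x^i$ that lies in no other $D_j$. Then $\psi^i(x^i)=z^i\ne\psi^i(x^j)$ for all $j\ne i$. So $n\le\mathfrak s$. ∎

**Lemma 6.** Suppose $\Psi$ is infinite and $\mathfrak s<\infty$. Then there are points $x^1,x^2,\dots$, cells $D_1,D_2,\dots$ and a bit $b$ such that $\mathbf 1[x^j\in D_i]=b$ exactly when $j<i$.

*Proof.* A decoder is determined by its $Z$ cells, so there are infinitely many cells. Choose a point $x^1$ on which they do not all agree. Keep an infinite subfamily with a common membership bit $b_1$ at $x^1$, and choose a cell $D_1$ with the opposite bit. Repeat within the kept subfamily. This produces sequences with $\mathbf 1[x^j\in D_i]=b_j$ for $j<i$ and $\mathbf 1[x^i\in D_i]\ne b_i$.

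Pass to an infinite subsequence on which $b_j=b$ is constant. By Ramsey's theorem, pass to a further infinite subsequence on which $\mathbf 1[x^j\in D_i]$ equals a constant $b'$ for all $j>i$.

If $b'=b$, then the decoder that defines $D_i$ gives $x^i$ a label different from that of every other point. This contradicts $\mathfrak s<\infty$. So $b'\ne b$, as required. ∎
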